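\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.72]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Global existence and explosion for stochastic\\
FitzHugh-Nagumo networks with inhibitory couplings}
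\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study FitzHugh-Nagumo equations on a finite network, with bounded
initial data, dynamic Kirchhoff conditions and an arbitrary L\'evy noise
at the nodes. Bonaccorsi, Marinelli and Ziglio proved global
well-posedness for square integrable noise when the weights in the
Kirchhoff conditions are positive. We determine how far positivity can
be relaxed. For real weights $\mu_{ij}$ and diffusion coefficients
$c_j$, all solutions are global if and only if
$\sum_j\mu_{ij}\sqrt{c_j(\mv_i)}\ge0$ at every node $\mv_i$. If this
fails at a node where the noise is not deterministic, every solution
explodes almost surely, and its lifetime has an exponential tail bound
independent of the initial datum. We also find the exact rate of
explosion. The proofs rest on a pathwise reduction to one scalar equation
per node, which gives a necessary and sufficient condition for all
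polynomial reaction terms of odd degree at least three with negative
leading coefficient.
\end{abstract}

\section{Introduction}
This paper is concerned with the lifetime of solutions to
reaction-diffusion equations on a finite network whose nodes have their
own dynamics and receive a L\'evy noise. On the $j$-th edge the potential
diffuses with coefficient $c_j$ and is subject to a reaction term $f_j$,
the main example being the FitzHugh-Nagumo cubic $f_j(u)=u(u-1)(a_j-u)$.
The potential $p_i$ at the node $\mv_i$ is driven by the currents in the
incident edges, which are summed with weights $\mu_{ij}$.

The model is due to Bonaccorsi, Marinelli and Ziglio \cite{BMZ}, who
build on the linear theory of \cite{MuRo}. They prove global
well-posedness for a square integrable pure jump noise and positive
weights, a sign that they associate with purely excitatory synapses.
Their proof depends on this sign, which makes the drift
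quasi-dissipative. Later results for delayed node conditions and for
multiplicative noise \cite{CoDP,KoSi} retain it, and in \cite{BoMu}
inhibition enters through matrices acting on the node potentials. We
allow weights of both signs, and call the negative ones inhibitory.

The linear theory suggests no obstruction, since in one space dimension
the heat equation remains well posed under dynamical boundary conditions
of the non-dissipative sign \cite{BBR,VaVi}. Nor does the cubic term,
which pulls large values towards zero. Together, however, they can cause
explosion. When $p_i$ is large, the cubic term confines the large values
to a thin layer in each incident edge. The layer draws a current close to
$\sqrt{c_j(\mv_i)/2}\,p_i|p_i|$, so one expects
\begin{equation}\label{eq:kappa}
 \dot p_i\approx-\frac{\kappa_i}{\sqrt2}\,p_i|p_i|,
 \qquad \kappa_i:=\sum_j\mu_{ij}\sqrt{c_j(\mv_i)}.
\end{equation}
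We prove that the numbers $\kappa_i$ decide the question
(Theorem~\ref{th:FHN}). Whatever the L\'evy noise, all solutions with
bounded initial data are global if and only if every $\kappa_i$ is
nonnegative. In that case the supremum of the solution over a bounded
time interval has every moment of order at least one that the noise has.
If $\kappa_i<0$ at a node with non-deterministic noise, every solution
explodes almost surely. At an exploding node,
$|p_i(t)|\sim\sqrt2/(|\kappa_i|(\tau-t))$, where $\tau$ is the lifetime.
Thus the global existence theorem of \cite{BMZ} extends to networks with
arbitrarily strong inhibition, as long as it is balanced at each node,
and it fails for an arbitrarily small excess of inhibition.

These statements follow from integral tests for quasi-dissipative $C^1$
reaction terms with a doubling property (Theorems~\ref{th:global}
and~\ref{th:explosion}; the second also assumes the Keller-Osserman
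condition on the edges at the node in question). The tests involve the
current $\sqrt{2F}$ of a stationary layer, where $F'=-f$. This quantity
goes back to Keller \cite{Ke} and Osserman \cite{Os}. It is known to
govern the competition between absorption and a superlinear boundary
source: see \cite{CFQ} for a static boundary condition, and \cite{CDDV}
for an elliptic equation with a dynamical one. In those problems the
source causes the explosion, the absorption opposes it, and there is a
comparison principle. Here the node equations are linear, the absorption
is the cause, and the network has no comparison principle. We are not
aware of an earlier criterion for global existence in this situation.

The delicate case is $\kappa_i=0$. The leading currents then cancel, and
the error in \eqref{eq:kappa} must be shown to be at most linear in
$p_i$, although $p_i$ is as rough as the noise. We obtain this from the
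classical $L^1$ contraction argument for absorption equations (cf.\
\cite{BrSt}), applied on each edge along a partition adapted to the width
of its layer.

Section~\ref{sec:set} describes the model and treats a single edge with
rough boundary data. In Section~\ref{sec:3} we construct maximal
solutions, prove the reduction to a scalar equation, and deduce the tests
for global existence and explosion. The FitzHugh-Nagumo case and some
examples come last.

\section{Setting of the problem}\label{sec:set}
We write $|\cdot|$ for the maximum norm of $\R^n$, $\ip{\cdot}{\cdot}$
for the scalar product of $L^2(0,1)$, and $\osc_Jy=\sup_Jy-\inf_Jy$.
Processes are defined on a filtered probability space
$(\Omega,\FF,\FF_t,\P)$ with the usual hypotheses.

The graph has vertices $\mv_1,\dots,\mv_n$ and edges $\me_1,\dots,\me_m$,
each a copy of $[0,1]$. It has no loops and no isolated vertices. Let
$\Gamma(\mv_i)$ be the set of indices of the edges incident to $\mv_i$.
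Put $\phi_{ij}=1$ if $\mv_i=\me_j(0)$ and $\phi_{ij}=-1$ if
$\mv_i=\me_j(1)$. With primes denoting space derivatives, the system is
\begin{align}
 \partial_tu_j&=(c_ju_j')'+f_j(u_j),\qquad
 u_j(t,\mv_i)=p_i(t)\quad\text{for }j\in\Gamma(\mv_i),\label{eq:E}\\
 \mathrm{d}p_i&=\Big(-b_ip_i+\sum_{j\in\Gamma(\mv_i)}
 \phi_{ij}\mu_{ij}c_j(\mv_i)u_j'(t,\mv_i)\Big)\dd t+\mathrm{d}L_i.
 \label{eq:N}
\end{align}
We write $X=(u,p)$. The initial datum $x_0$ is an element of
$L^\infty(0,1)^m\times\R^n$, whose maximum norm is denoted by
$\|\cdot\|$. We also set
\[
 \|u\|_i=\max_{j\in\Gamma(\mv_i)}\|u_j\|_{L^\infty(I_{ij})},
\]
where $I_{ij}$ is the half of $\me_j$ adjacent to $\mv_i$. The following
assumptions are in force throughout.

\begin{hypothesis}\label{hp}
\begin{enumerate}
\item[]
\item Each $c_j\in C^1([0,1])$ is strictly positive.
\item Each $f_j$ is in $C^1(\R)$, and there are $\eta,K\ge1$ such that,
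for all $r\in\R$,
\[
 \frac{\mathrm{d}f_j}{\mathrm{d}r}(r)\le\eta,\qquad|f_j(0)|\le\eta,\qquad
 |f_j(2r)|\le K(1+|r|+|f_j(r)|).
\]
\item The coefficients $\mu_{ij}$ and $b_i$ are real numbers.
\item $L$ is an $\R^n$-valued $(\FF_t)$-L\'evy process, with L\'evy
measure $\nu$.
\end{enumerate}
\end{hypothesis}

Condition 2 is somewhat stronger than the one in \cite{BMZ}, and covers
all polynomials of odd degree with negative leading coefficient.
Conditions 3 and 4 are weaker: there $\mu_{ij}=\mu_j>0$ and $b_i\ge0$,
whereas here $L$ may also have a Gaussian part, have no moments, or
vanish.

The relevant function at the node $\mv_i$ will be
\begin{equation}\label{eq:g}
 g_i(r)=\sgn(r)\sum_{j\in\Gamma(\mv_i)}\mu_{ij}
 \sqrt{2c_j(\mv_i)F_j(r)^+},\qquad F_j(r)=-\int_0^rf_j(s)\dd s.
\end{equation}
Replacing $X$, $L$, $f_j(r)$ by $-X$, $-L$, $-f_j(-r)$ preserves the
hypotheses and turns $g_i(r)$ into $-g_i(-r)$. We use this symmetry to
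restrict attention to large positive values.

We measure the noise as follows. Put $d=\log_2(5+6K)$ and
$\theta=2d/(d-1)>2$. Write $L=L^0+L^1$, where $L^1$ is the sum of the
jumps of size greater than one, and set
\[
 \Xi[s,t]=V_\theta(L^0;[s,t])^2+V_1(L^1;[s,t]),
\]
where $V_\theta$ and $V_1$ are the $\theta$-variation and total variation
seminorms. Every jump of $L$ in $(s,t]$ has size at most $1+\Xi[s,t]$.
L\'epingle's inequality \cite{Le} states that
$\E V_\theta(M;[0,T])^\beta\le C\,\E\sup_{t\le T}|M_t|^\beta$ for
c\`adl\`ag martingales $M$, $\theta>2$ and $1\le\beta<\infty$. Up to a
linear drift, $L^0$ is a martingale with all moments, and $L^1$ is a
compound Poisson process. Hence $\Xi[0,T]<\infty$ a.s., and for
$\beta\ge1$
\begin{equation}\label{eq:Xi}
 \int_{|x|>1}|x|^\beta\,\nu(\mathrm{d}x)<\infty
 \quad\Longrightarrow\quad\E\,\Xi[0,T]^\beta<\infty.
\end{equation}

\subsection{The deterministic problem on one edge}
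Fix an edge and drop its index. Let $u_0\in L^\infty(0,1)$ and
$q=(q_0,q_1)\in L^\infty(0,T;\R^2)$. A \emph{solution of the edge problem}
with these data is a bounded function $u\in C([0,T];L^2)$ such that
\begin{equation}\label{eq:weak}
 \ip{u(t)-u_0}{\varphi}=\int_0^t\big[\ip{u}{(c\varphi')'}
 +\ip{f(u)}{\varphi}+c(0)\varphi'(0)q_0-c(1)\varphi'(1)q_1\big]\dd s
\end{equation}
for all $\varphi\in C^2([0,1])$ vanishing at both endpoints.

\begin{lemma}\label{lem:edge}
The edge problem has a unique solution. If $M$ bounds $|u_0|$ and
$|q|$ on $(0,t)$, and $\tilde u$ is the solution with data
$(u_0,\tilde q)$, then
\begin{equation}\label{eq:sup}
 1+\|u(t)\|_\infty\le e^{\eta t}(1+M),\qquad
 \|u(t)-\tilde u(t)\|_\infty\le e^{\eta t}\|q-\tilde q\|_{L^\infty(0,t)}.
\end{equation}
If the data are approximated boundedly and a.e.\ by smooth data that are
compatible at the corners, the corresponding solutions belong to
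$H^1(0,T;L^2)\cap L^2(0,T;H^2)$, are uniformly bounded, and converge to
$u$ in $C([0,T];L^2)$.
\end{lemma}

\begin{proof}
Suppose first that $f$ has been made constant outside a large interval.
Let $\Lambda w=(cw')'$ with Dirichlet conditions, and let $\mathsf{D}q$
solve $(cw')'=0$ with boundary values $q$. Testing with the
eigenfunctions of $\Lambda$ shows that \eqref{eq:weak} is equivalent to
\[
 u(t)=e^{t\Lambda}u_0+\int_0^te^{(t-s)\Lambda}f(u(s))\dd s
 -\int_0^t\Lambda e^{(t-s)\Lambda}\mathsf{D}q(s)\dd s.
\]
Since $\mathsf{D}q\in H^{1/4}=D((-\Lambda)^{1/8})$, we have
$\|\Lambda e^{t\Lambda}\mathsf{D}q\|_2\le Ct^{-7/8}|q|$. The contraction
principle gives a unique solution in $C([0,T];L^2)$, depending
continuously on $(u_0,q)\in L^2\times L^9(0,T;\R^2)$. For smooth
compatible data, maximal regularity applied to $u-\mathsf{D}q$ gives the
stated regularity, and the comparison principle gives \eqref{eq:sup}.
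These bounds pass to the limit. They do not depend on the truncation of
$f$, which can therefore be removed.
\end{proof}

For rough data the current at an endpoint need not be a function of time,
so we work with its integral. The \emph{charge} that has entered the edge
through $x=0$ is
\begin{equation}\label{eq:Q}
 Q(t)=\ip{u(t)-u_0}{\chi}
 -\int_0^t\big[\ip{u}{(c\chi')'}+\ip{f(u)}{\chi}\big]\dd s,
\end{equation}
where $\chi\in C^2([0,1])$ equals $1$ near $0$ and vanishes near $1$. It
is continuous in $t$ and, by \eqref{eq:weak}, independent of $\chi$. For
regular solutions it equals $-\int_0^tc(0)u'(s,0)\dd s$. The charge at
$x=1$ is defined by reflection.

\section{The stochastic Cauchy problem}\label{sec:3}
Let $Q_{ij}$ denote the charge that has entered $\me_j$ through $\mv_i$.

\begin{definition}
A solution of \eqref{eq:E}--\eqref{eq:N} on a time interval is a pair
$(u,p)$ such that $p$ is c\`adl\`ag, each $u_j$ solves the edge problem
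with the values of $p$ at its endpoints as boundary data, and
\begin{equation}\label{eq:node}
 p_i(t)=p_i(0)+L_i(t)-b_i\int_0^tp_i(s)\dd s
 -\sum_{j\in\Gamma(\mv_i)}\mu_{ij}Q_{ij}(t),\qquad i=1,\dots,n.
\end{equation}
\end{definition}

In particular, $p$ and $L$ have the same jumps. If $\mu_{ij}=\mu_j>0$,
the linear part of the system is self-adjoint when $\me_j$ is given the
weight $\mu_j$. Testing with its eigenvectors shows that our solutions
then satisfy the variation of constants formula used in \cite{BMZ}.

\begin{proposition}\label{prop:local}
For every $x_0$ and every c\`adl\`ag path of $L$ there is a unique
maximal solution, defined on $[0,\tau)$ with $\tau>0$. If $\tau<\infty$,
then $\sup_{t<\tau}|p(t)|=\infty$. The solution is adapted and $\tau$ is
a stopping time.
\end{proposition}

\begin{proof}
Let $M\ge\|x_0\|+\sup_{t\le1}|L(t)|$, and let $p,\tilde p$ be c\`adl\`ag
functions bounded by $M+1$. For $t\le1/4$, use in \eqref{eq:Q} a cutoff
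$0\le\chi\le1$ supported in $[0,\sqrt t]$ with
$\|(c\chi')'\|_1\le C/\sqrt t$. By \eqref{eq:sup}, the corresponding
charges satisfy
\[
 |Q_{ij}(t)|\le C_M\sqrt t,\qquad
 |Q_{ij}(t)-\tilde Q_{ij}(t)|\le C_M\sqrt t\,\sup_{s\le t}|p(s)-\tilde p(s)|.
\]
So the right-hand side of \eqref{eq:node} is a contraction of the ball of
radius $M+1$ in the supremum norm, on an interval whose length depends
only on $M$. By \eqref{eq:sup}, the construction can be repeated as long
as $p$ stays bounded. It is causal and consists of Picard iterations,
which gives the last assertion.
\end{proof}

\subsection{Reduction to a scalar equation at each node}
The next estimate says that, while $p_i$ is large, it follows the
equation $\dot p_i=-g_i(p_i)$ up to an error of linear size. It holds
path by path.

\begin{proposition}\label{prop:red}
For all $\varepsilon>0$ and $A\ge4$ there is a constant $C_*$,
independent of $x_0$ and $L$, with the following property. Let $R\ge8$
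and $t_0\le t_1<\tau$, with $t_1-t_0\le1$. Suppose that on $[t_0,t_1]$
the function $p_i$ has constant sign and
\[
 R/4\le|p_i|\le4R,\qquad\|u\|_i\le AR.
\]
Then
\begin{equation}\label{eq:red}
\begin{split}
 \Big|p_i(t_1)-p_i(t_0)+\int_{t_0}^{t_1}g_i(p_i)\dd t\Big|
 \le{}&\varepsilon\Big(R+\int_{t_0}^{t_1}|g_i(p_i)|\dd t\Big)\\
 &+C_*\big(R(t_1-t_0)+\Xi[t_0,t_1]\big).
\end{split}
\end{equation}
\end{proposition}

We assume $p_i>0$, write $p=p_i$, and begin with one incident edge,
oriented so that $\mv_i$ is at $x=0$. The proof uses two parameters,
$\lambda\ge2\eta$ and $\rho\in(0,1/2]$. Let $0\le\chi\le1$ be a smooth
cutoff, equal to $1$ near $0$ and supported in $[0,\rho]$. In this
subsection, constants $C$ depend only on the graph and the coefficients
of the system. Constants $C_*$ may also depend on $\lambda$, $\chi$
and~$A$.

Define
\begin{gather*}
 h(r)=f(0)-f(r)+\lambda r,\qquad
 \ell=\big(R/h(R)\big)^{1/2},\\
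 \gamma(q)=\Big(2\int_0^qh(r)\dd r\Big)^{1/2},\qquad
 G(q)=\sqrt{c(0)}\,\gamma(q)\qquad(q\ge0).
\end{gather*}
The function $h$ vanishes at $0$ and has derivative at least $\lambda/2$.
For $r\ge1$ we have $h(r)\ge\lambda r/2\ge\max(\eta,r)$, hence
$|f(r)|\le4h(r)$ and
\[
 h(2r)\le(5+6K)\,h(r).
\]
This doubling constant does not depend on $\lambda$. It follows that
\begin{equation}\label{eq:ell}
 \ell\le\sqrt{2/\lambda}\le1,\qquad\ell^{-2}\le C_*R^d.
\end{equation}
Since $\gamma(q)^2\ge qh(q/2)$, we also obtain, for $q\in[R/4,4R]$,
\begin{equation}\label{eq:gamma}
 \frac q{\gamma(q)}\le C\ell,\qquad
 0<\frac{\mathrm{d}G}{\mathrm{d}q}=\sqrt{c(0)}\,\frac{h(q)}{\gamma(q)}
 \le\frac C\ell,\qquad
 \Big|G(q)-\sqrt{2c(0)F(q)^+}\Big|\le C_*R.
\end{equation}
The last bound holds because
$\gamma(q)^2/2=F(q)+f(0)q+\lambda q^2/2$.

The layer of height $q\in[R/4,4R]$ is the solution $U_q$ of
\[
 \sqrt c\,U_q'=-\gamma(U_q),\qquad U_q(0)=q.
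\]
It is positive, since $\gamma(r)\le C_*r$ near $0$. It is decreasing in
$x$, so that $\|U_q'\|_1\le q$. Differentiation gives
\begin{equation}\label{eq:U}
 (cU_q')'=h(U_q)+\tfrac12c'U_q',\qquad-c(0)U_q'(0)=G(q),
\end{equation}
and $\partial_qU_q=\gamma(U_q)/\gamma(q)=-\sqrt c\,U_q'/\gamma(q)>0$.
Using \eqref{eq:gamma}, and testing \eqref{eq:U} with $\chi$, we get
\begin{equation}\label{eq:U2}
 \|U_q-U_{\tilde q}\|_1\le C\ell\,|q-\tilde q|,\qquad
 |\ip{h(U_q)}{\chi}-G(q)|\le C_*R.
\end{equation}

For an integer $N\ge0$, divide $[t_0,t_1]$ into $2^N$ closed intervals
$J_k$ of equal length, and put $S_N(y)=\sum_k\osc_{J_k}y$. This is a
seminorm in $y$, and it is nondecreasing in $N$. We wish to estimate
\[
 e(t)=Q(t)-Q(t_0)-\int_{t_0}^tG(p(s))\dd s.
\]

\begin{lemma}\label{lem:kato}
Under the assumptions of Proposition~\ref{prop:red}, if
$2^{-N}\le\ell^2$, then
\[
 S_N(e)\le C\ell\,S_N(p)+CA\rho R+C_*R(t_1-t_0).
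\]
\end{lemma}

\begin{proof}
Fix an interval $J=J_k=[s_{k-1},s_k]$. Let $q^+$ and $q^-$ be the
supremum and infimum of $p$ on $J$, and put $o_k=q^+-q^-$ and
$U^\pm=U_{q^\pm}$. Define
\[
 D^+=\ip{(u-U^+)^+}{\chi},\qquad D^-=\ip{(U^--u)^+}{\chi},\qquad
 D_k=D^++D^-.
\]
We claim that, for $s\le t$ in $J$,
\begin{equation}\label{eq:kato}
 D^+(t)-D^+(s)+\int_s^t\ip{(h(u)-h(U^+))^+}{\chi}\dd r\le C_*R(t-s).
\end{equation}
Suppose first that $u$ is regular and $u(\cdot,0)\le q^+$. By
\eqref{eq:U}, the function $v=u-U^+$ satisfies
\[
 \partial_tv=(cv')'-\big(h(u)-h(U^+)\big)+y,\qquad
 y=f(0)+\lambda u+\tfrac12c'(U^+)'.
\]
Multiply by $\chi\,\zeta(v)$, where $\zeta$ is a smooth nondecreasing
approximation of $\mathbf 1_{(0,\infty)}$ that vanishes on $(-\infty,0]$,
and integrate by parts. There is no boundary term, because
$v(\cdot,0)\le0$ and $\chi'(0)=0$. Dropping the gradient term, which has
the right sign, we find that the left-hand side of \eqref{eq:kato} is at
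most
\[
 \int_s^t\big[\ip{v^+}{(c\chi')'}+\ip{|y|}{\chi}\big]\dd r.
\]
This inequality extends to our solution by Lemma~\ref{lem:edge}, with
approximating boundary data at $x=0$ chosen in $[q^-,q^+]$. The bound
$|u|\le AR$ on $[0,1/2]$ now gives \eqref{eq:kato}. The same argument
gives the analogous inequality for $D^-$ and $(h(U^-)-h(u))^+$.

Let $w=\min(\max(u,U^-),U^+)$ and $\Delta_k=D_k(s_{k-1})-D_k(s_k)$. The
two inequalities show that $D^\pm(t)-C_*Rt$ are nonincreasing on $J$, and
that
\begin{equation}\label{eq:two}
 \max\Big\{\osc_JD^++\osc_JD^-,\
 \int_J\ip{|h(u)-h(w)|}{\chi}\dd t\Big\}\le\Delta_k+C_*R|J|.
\end{equation}
By \eqref{eq:Q}, for $s\le t$ in $J$,
\[
 \Big|e(t)-e(s)-\ip{u(t)-u(s)}{\chi}
 -\int_s^t\big[\ip{h(u)}{\chi}-G(p)\big]\dd r\Big|\le C_*R(t-s).
\]
Here $\ip{u}{\chi}=\ip{w}{\chi}+D^+-D^-$. Since $U^-\le w\le U^+$, the
first bound in \eqref{eq:U2} gives $\osc_J\ip{w}{\chi}\le C\ell o_k$. By
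the second, both $\ip{h(w)}{\chi}$ and $G(p)$ lie between $G(q^-)-C_*R$
and $G(q^+)+C_*R$. They therefore differ by at most $Co_k/\ell+C_*R$.
Together with \eqref{eq:two} and $|J|\le\ell^2$, this yields
\[
 \osc_Je\le2\Delta_k+C\ell o_k+C_*R|J|.
\]

It remains to sum over $k$. Consecutive intervals have a common point,
so their values of $q^\pm$ differ by at most $o_k+o_{k+1}$. Hence
$|D_{k+1}(s_k)-D_k(s_k)|\le C\ell(o_k+o_{k+1})$ by \eqref{eq:U2}. As
$D_k\ge0$ and $D_1(t_0)\le(A+4)\rho R$, we conclude that
$\sum_k\Delta_k\le2A\rho R+C\ell S_N(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Restore the index $j\in\Gamma(\mv_i)$. The widths $\ell_j$ may be of
different orders in $R$, so each edge needs its own partition. Let
$N_j\ge0$ be the least integer with $2^{-N_j}\le\ell_j^2$, and set
\begin{gather*}
 Y=\sum_j\ell_jS_{N_j}(p),\qquad B=\sum_j\ell_jS_{N_j}(L_i),\qquad
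 \bar\ell=\sum_j\ell_j,\\
 I=\int_{t_0}^{t_1}|g_i(p)|\dd t,\qquad
 \mathcal R=A\rho R+C_*R(t_1-t_0).
\end{gather*}
All these quantities are finite. By \eqref{eq:node} and \eqref{eq:gamma},
\begin{equation}\label{eq:dec}
 p(t)-p(t_0)+\int_{t_0}^tg_i(p)\dd s
 =L_i(t)-L_i(t_0)-\sum_j\mu_{ij}e_j(t)+\int_{t_0}^t\xi(s)\dd s,
\end{equation}
with $|\xi|\le C_*R$. Applying Lemma~\ref{lem:kato} at level
$\max(N,N_j)$, we get, for every $N\ge0$,
\[
 S_N(e_j)\le C\big(\ell_jS_N(p)+\ell_jS_{N_j}(p)+\mathcal R\big).
\]
Inserting this in \eqref{eq:dec} gives
\[
 S_N(p)\le S_N(L_i)+I+C\big(\bar\ell S_N(p)+Y+\mathcal R\big).
\]
Take $N=N_j$, multiply by $\ell_j$ and sum over $j$. The result is
$Y\le B+\bar\ell I+C\bar\ell(2Y+\mathcal R)$. By \eqref{eq:ell} we may
take $\lambda$ so large that $4C\bar\ell\le1$, and then
\begin{equation}\label{eq:Y}
 Y\le2B+2\bar\ell I+\mathcal R.
\end{equation}

Write $V_\theta$ and $V_1$ for the variations of $L^0$ and $L^1$ on
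$[t_0,t_1]$. H\"older's inequality gives
$S_N(L_i)\le2^{N(1-1/\theta)}V_\theta+V_1$. Since
$2^{N_j}\le2\ell_j^{-2}$ and $1/2-1/\theta=1/(2d)$, it follows from
\eqref{eq:ell} that
\[
 B\le\sum_j\big(2\ell_j^{-1/d}V_\theta+V_1\big)
 \le C_*\big(\sqrt R\,V_\theta+V_1\big).
\]
Finally, $|e_j(t_1)|\le S_{N_j}(e_j)\le C(Y+\mathcal R)$. By
\eqref{eq:dec} and \eqref{eq:Y}, the left-hand side of \eqref{eq:red} is
at most
\[
 C\bar\ell I+CA\rho R+C_*\big(R(t_1-t_0)+\sqrt R\,V_\theta+V_1\big).
\]
Choose $\lambda$ so that also $C\bar\ell\le\varepsilon$, and $\rho$ so
that $CA\rho\le\varepsilon/2$. Young's inequality applied to
$\sqrt R\,V_\theta$ completes the proof.
\end{proof}

\subsection{Global existence}
We first bound from below the time that a large node potential needs in
order to double.

\begin{lemma}\label{lem:slow}
Suppose that $\sgn(r)g_i(r)\ge-\omega(|r|)$ for all $r$, with $\omega$
positive and nondecreasing. For each $A\ge4$ there is $C_A\ge8$ with the
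following property. Let $t_1<\tau$ and $R\ge C_A(1+\Xi[0,t_1])$. If
$|p_i(0)|<R$, $|p_i(t_1)|\ge2R$, and $|p_i|\le4R$, $\|u\|_i\le AR$ on
$[0,t_1]$, then $t_1\ge\delta(R)$ and $|p_i|\ge R$ on
$[t_1-\delta(R),t_1]$, where
\[
 \delta(R)=\frac{R}{C_A(R+\omega(4R))}.
\]
\end{lemma}

\begin{proof}
We may assume $p_i(t_1)>0$. Let $t_0=\sup\{t\le t_1:p_i(t)<R\}$. Then
$p_i\ge R$ on $[t_0,t_1]$, and $p_i(t_0)\le R+1+\Xi[0,t_1]\le9R/8$. If
$t_1-t_0>1$ there is nothing to prove. Otherwise apply \eqref{eq:red}
with $\varepsilon=1/4$. On this interval
$-g_i(p_i)+|g_i(p_i)|/4\le2\omega(4R)$, so
\[
 \tfrac78R\le\tfrac14R+\big(2\omega(4R)+C_*R\big)(t_1-t_0)+C_*\Xi[0,t_1].
\]
For large $C_A$ the last term is at most $R/8$, and
$t_1-t_0\ge\delta(R)$ follows.
\end{proof}

\begin{theorem}\label{th:global}
Assume that $\sgn(r)g_i(r)\ge-\omega(|r|)$ for all $i$ and $r$, where
$\omega$ is positive and nondecreasing and
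$\int^\infty\mathrm{d}r/\omega(r)=\infty$. Then $\tau=\infty$ a.s.\ for
every $x_0$. If one can take $\omega(r)=C(1+r)$, and if
$\int_{|x|>1}|x|^\beta\nu(\mathrm{d}x)<\infty$ for some $\beta\ge1$, then
for every $T>0$
\begin{equation}\label{eq:mom}
 \E\sup_{t\le T}\|X(t)\|^\beta\le C_{T,\beta}\,(1+\|x_0\|^\beta).
\end{equation}
\end{theorem}

\begin{proof}
Fix $T$ and a path with $\Xi[0,T]<\infty$. Put
\[
 A=5e^{\eta T},\qquad R_0=C_A(1+\|x_0\|+\Xi[0,T]),\qquad
 T_k=\inf\{t<\tau:|p(t)|\ge2^k\}.
\]
Suppose that $R=2^k\ge R_0$ and $T_{k+1}\le T$. On $[0,T_{k+1}]$ we have
$|p|\le2R+1+\Xi[0,T]\le4R$, and hence $\|u_j\|_\infty\le AR$ by
\eqref{eq:sup}. Lemma~\ref{lem:slow}, applied to a node at which the
level $2R$ is reached, gives $T_{k+1}-T_k\ge\delta(2^k)$.

The assumption on $\omega$ implies $\sum_k2^k/\omega(2^{k+2})=\infty$.
Since $\delta(2^k)\ge\min\{1,2^k/\omega(2^{k+2})\}/(2C_A)$, also
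$\sum_k\delta(2^k)=\infty$. Thus $T_k>T$ for some $k$, and $\tau>T$ by
Proposition~\ref{prop:local}.

If $\omega$ is linear, $\delta(2^k)$ is bounded below. The number of
doublings above $R_0$ before time $T$ is then bounded by a deterministic
constant. So $\sup_{t\le T}\|X(t)\|\le C_TR_0$, and \eqref{eq:mom}
follows from \eqref{eq:Xi}.
\end{proof}

\subsection{Explosion}
We say that $\me_j$ satisfies the \emph{Keller-Osserman condition} if
$\int_{|r|>r_0}(F_j^+)^{-1/2}\dd r<\infty$ for some $r_0$. The classical
barriers of \cite{Ke,Os} then shield a node from the rest of the network.

\begin{lemma}\label{lem:loc}
Suppose that all edges at $\mv_i$ satisfy the Keller-Osserman condition.
There are a constant $M_0>0$ and a continuous decreasing function
$z:(0,\infty)\to(0,\infty)$ with $z(0+)=\infty$, independent of $x_0$ and
$L$, such that for $0<t<\tau$
\begin{align}
 \|u(t)\|_i&\le z(t)+\max\Big\{M_0,\
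 \sup_{0<s\le t}\big(|p_i(s)|-z(s)\big)\Big\},\label{eq:loc1}\\
 \|u(t)\|_i&\le\max\Big\{M_0,\ \max_j\|u_j(0)\|_\infty,\
 \sup_{s\le t}|p_i(s)|\Big\}.\label{eq:loc2}
\end{align}
\end{lemma}

\begin{proof}
For $r\ge0$ let $\psi_j^\pm(r)=\pm(f_j(0)-f_j(\pm r))+(\eta+1)r$, and let
$\psi$ be the minimum of these functions over $j\in\Gamma(\mv_i)$ and
both signs. They are all increasing and locally Lipschitz, vanish at $0$,
and are at least $r$. For $r\ge2$ we have $F_j(\pm r)\le r\psi_j^\pm(r)$.
Hence
\[
 \int^\infty\frac{\mathrm{d}r}{\psi(r)}
 \le\int^\infty\frac{\mathrm{d}r}{\sqrt{r\psi(r)}}<\infty.
\]
By monotonicity, $\psi(r)/r\to\infty$. So there is $r_1$ such that
$\mp f_j(\pm r)\ge\psi(r)/2$ for $r\ge r_1$. Let $z$ be the solution of
$\dot z=-\psi(z)/4$ with $z(0+)=\infty$.

Fix an incident edge, with $\mv_i$ at $x=0$, and use the variable
$y=\int_{1/2}^xc^{-1}$. Let $W$ solve $W_{yy}=\frac14(\min c)\psi(W)$,
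with $W=M$ and $W_y=0$ at $y=0$. Then $W\ge M$ and
$(cW')'\le\psi(W)/4$. The function $W$ becomes infinite at
\[
 |y|=\int_0^\infty\Big(\frac{\min c}{2}\int_M^{M+w}\psi\Big)^{-1/2}\dd w.
\]
The inner integral is at least $\max\{w\psi(M),\frac w2\psi(\frac w2)\}$,
so this distance tends to $0$ as $M\to\infty$ by dominated convergence.
Choose $M_0\ge r_1$ such that, for $M\ge M_0$ and every incident edge,
$W$ becomes infinite at two points $0<x_-<1/2<x_+<1$.

Since $\psi(W+z)/2\ge\psi(W)/4+\psi(z)/4$, the function $W+z$ is a
supersolution on $(x_-,x_+)$, and it is infinite on the parabolic
boundary. A regular solution therefore satisfies $u(t,1/2)\le M+z(t)$,
whatever its data. The function $M+z$ is also a supersolution. If
$|u(s,0)|\le M+z(s)$ for $s\le t$, comparison on $[0,1/2]$ gives
$u(t)\le M+z(t)$ there. The lower bound is symmetric. Approximating the
data by smooth ones with the same bounds, as in Lemma~\ref{lem:edge},
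proves \eqref{eq:loc1}. The same argument with $z=0$ and
$M\ge\|u(0)\|_\infty$ proves \eqref{eq:loc2}.
\end{proof}

We call $\mv_i$ \emph{explosive at $+\infty$} if all its edges satisfy
the Keller-Osserman condition and
\[
 g_i(r)\le-\omega(r)\quad\text{for large }r,
 \qquad\int^\infty\frac{\mathrm{d}r}{\omega(r)}<\infty,
\]
for some positive nondecreasing $\omega$. We call it \emph{explosive at
$-\infty$} if the same holds with $-g_i(-r)$ in place of $g_i(r)$.

\begin{lemma}\label{lem:run}
Let $\mv_i$ be explosive at $+\infty$. There are $R_1,\alpha>0$,
independent of $x_0$ and $L$, with the following property. Suppose that
$t_0<\tau$, $P=p_i(t_0)\ge R_1$, $\Xi[t_0,t_0+1]\le\alpha P$, and
\begin{equation}\label{eq:dom}
 \|u(t)\|_i\le2\sup_{t_0\le s\le t}|p_i(s)|\qquad(t_0\le t<\tau).
\end{equation}
Then $\tau\le t_0+1$, and
$p_i(t)\ge\frac14\sup_{t_0\le s\le t}|p_i(s)|$ for $t_0\le t<\tau$.
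\end{lemma}

\begin{proof}
Let $C_*\ge1$ be the constant of Proposition~\ref{prop:red} for
$\varepsilon=1/8$ and $A=8$, and put $\alpha=1/(8C_*)$. Note that
$\omega(r)/r\to\infty$. Choose $R_1\ge8$ so that $g_i\le-\omega$ on
$[R_1/4,\infty)$, $\omega(R/4)\ge4C_*R$ for $R\ge R_1$, and
\[
 \vartheta:=56\int_{R_1/8}^\infty\frac{\mathrm{d}r}{\omega(r)}<1.
\]
Given $t_k<\tau$, put $P_k=p_i(t_k)$. Let $t_{k+1}$ be the first later
time at which $p_i$ leaves $(P_k/2,2P_k)$, or $\tau$ if there is none.
Assume inductively that $t_k\le t_0+\vartheta$, that
$P_k=\sup_{[t_0,t_k]}|p_i|$, and that $P_l\ge2P_{l-1}$ for $1\le l\le k$.

Let $t\in[t_k,t_{k+1}]$ with $t<\min(\tau,t_0+1)$. Jumps in this range
are at most $1+\alpha P\le P_k/4$. Hence $P_k/4\le p_i\le4P_k$ and
$\|u\|_i\le8P_k$ on $[t_k,t]$. By \eqref{eq:red} with $R=P_k$,
\begin{equation}\label{eq:up}
 p_i(t)-P_k\ge\tfrac12\,\omega(P_k/4)(t-t_k)-\tfrac14P_k.
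\end{equation}
Therefore $p_i(t)\ge3P_k/4$, and
\[
 t-t_k\le\frac{7P_k}{\omega(P_k/4)}
 \le56\int_{P_k/8}^{P_k/4}\frac{\mathrm{d}r}{\omega(r)}.
\]
The intervals $[P_l/8,P_l/4]$ do not overlap. Adding this bound to those
of the previous steps gives $t\le t_0+\vartheta$, and so
$t_{k+1}\le t_0+\vartheta$. Either $t_{k+1}=\tau$, or $p_i$ exits upwards
and the induction continues. If it continues forever, then $P_k\to\infty$
and $t_k\uparrow\tau$. In both cases $\tau\le t_0+\vartheta$. The last
assertion holds because $3P_k/4\le p_i<2P_k$ on $[t_k,t_{k+1})$.
\end{proof}

\begin{theorem}\label{th:explosion}
\begin{enumerate}
\item[]
\item If $\mv_i$ is explosive at $+\infty$ (at $-\infty$), then
$\P(\tau\le1)\to1$ as $p_i(0)\to+\infty$ (as $p_i(0)\to-\infty$), the
other components of $x_0$ being fixed.
\item If $\mv_i$ is explosive at both $+\infty$ and $-\infty$, and
$L_i(1)$ is not a.s.\ constant, there are $C,\gamma_0>0$ such that
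\begin{equation}\label{eq:tail}
 \sup_{x_0}\P(\tau>t)\le Ce^{-\gamma_0t},\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For large $p_i(0)$, the bound \eqref{eq:loc2} gives \eqref{eq:dom} with
$t_0=0$. Thus $\P(\tau\le1)\ge\P(\Xi[0,1]\le\alpha p_i(0))\to1$, which
proves the first statement.

For the second, take $R_1$ and $\alpha$ valid for both signs. Fix
$M\ge\max(M_0,R_1)$ with $\P(\Xi[0,1]\le\alpha M)\ge1/2$, and consider
the stopping time
\[
 T_*=\inf\{0<t<\tau:|p_i(t)|\ge M+z(t)\},\qquad\inf\emptyset=\infty.
\]
It is positive because $z(0+)=\infty$. If it is finite, then
$|p_i(T_*)|\ge M+z(T_*)$, and \eqref{eq:loc1} gives \eqref{eq:dom} with
$t_0=T_*$. By Lemma~\ref{lem:run} and the strong Markov property of $L$,
\[
 \P(T_*\le2,\ \tau\le3)\ge\tfrac12\,\P(T_*\le2).
\]

On the event $\{T_*>2,\ \tau>2\}$, both $|p_i|$ and $\|u\|_i$ are at most
$M+z(1)$ on $[1,2]$, by \eqref{eq:loc1}. Use \eqref{eq:node}, and
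\eqref{eq:Q} with cutoffs supported in the half-edges $I_{ij}$. They show
that on this event $|L_i(2)-L_i(1)|\le M'$, for a constant $M'$
independent of $x_0$. A nondegenerate infinitely divisible law has
unbounded support \cite[Section~24]{Sa}, so
$\pi_0=\P(|L_i(1)|>M')>0$. Consequently $\P(\min(T_*,\tau)\le2)\ge\pi_0$,
and $\P(\tau\le3)\ge\pi_0/2$.

None of the constants depends on the initial state. The argument can thus
be repeated from time $3k$, conditionally on $\FF_{3k}$. It gives
$\P(\tau>3k)\le(1-\pi_0/2)^k$, which proves \eqref{eq:tail}.
\end{proof}

\subsection{FitzHugh-Nagumo type nonlinearity}
We now combine the two tests. The numbers $\kappa_i$ are those of
\eqref{eq:kappa}, the sum being over $j\in\Gamma(\mv_i)$.

\begin{theorem}\label{th:FHN}
Assume Hypothesis~\ref{hp}, with $f_j(r)=r(r-1)(a_j-r)$ and $a_j\in\R$.
\begin{enumerate}
\item One has $\tau=\infty$ a.s.\ for every bounded initial datum if and
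only if $\kappa_i\ge0$ for all $i$. In this case \eqref{eq:mom} holds for
every $\beta\ge1$ with $\int_{|x|>1}|x|^\beta\nu(\mathrm{d}x)<\infty$.
\item If, for some $i$, $\kappa_i<0$ and $L_i(1)$ is not a.s.\ constant,
then every solution explodes a.s.\ and \eqref{eq:tail} holds.
\item Almost surely on $\{\tau<\infty\}$, each node satisfies one of the
following alternatives, and at least one node satisfies the second:
either $p_i$ is bounded on $[0,\tau)$, or $\kappa_i<0$ and
\[
 \lim_{t\uparrow\tau}(\tau-t)\,p_i(t)
 \in\Big\{\frac{\sqrt2}{|\kappa_i|},\,-\frac{\sqrt2}{|\kappa_i|}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $F_j(r)=r^4/4-(1+a_j)r^3/3+a_jr^2/2$, every edge satisfies the
Keller-Osserman condition, and
\[
 g_i(r)=\frac{\kappa_i}{\sqrt2}\,r|r|+O(1+|r|).
\]
If $\kappa_i\ge0$, then $\sgn(r)g_i(r)\ge-C(1+|r|)$. If $\kappa_i<0$, the
node is explosive at both ends, with $\omega(r)=|\kappa_i|r^2/2$. The
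first two statements follow from Theorems~\ref{th:global}
and~\ref{th:explosion}.

Fix a path with $\tau<\infty$ and $\Xi[0,\tau+1]<\infty$. Some $p_i$ is
unbounded, by Proposition~\ref{prop:local}. If $\kappa_i\ge0$, apply
Lemma~\ref{lem:slow} with $A=4$ to the first passage times of $|p_i|$
alone, using \eqref{eq:loc2} to bound $\|u\|_i$. The time between
successive large dyadic levels is bounded below, so $p_i$ is bounded on
$[0,\tau)$.

Suppose now that $\kappa_i<0$ and that $p_i$ is unbounded. By
\eqref{eq:loc2}, Lemma~\ref{lem:run} applies at the first passage of
$|p_i|$ above a sufficiently high level. Up to symmetry, it gives
\[
 p_i(t)\ge\tfrac14\sup_{s\le t}|p_i(s)|\longrightarrow\infty
 \qquad\text{as }t\uparrow\tau.
\]
For $t$ near $\tau$, put $R=p_i(t)$, and let $t'<\tau$ be the first exit
time of $p_i$ from $(R/2,2R)$ after $t$. On $[t,t']$ we have
$R/4\le p_i\le4R$ and $\|u\|_i\le4R$. The estimate \eqref{eq:up} therefore
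holds with $t$ and $R$ in place of $t_k$ and $P_k$. It shows that the exit
is upwards, so $p_i(t')=2R+O(1)$, and that $t'-t=O(1/R)$. In particular
$\int_t^{t'}|g_i(p_i)|\dd s=O(R)$.

Put $k_0=|\kappa_i|/\sqrt2$. Since $\varepsilon$ in \eqref{eq:red} is
arbitrary, as $t\uparrow\tau$ we have
\[
 p_i(s)=y(s)+o(R)\quad\text{uniformly in }s\in[t,t'],\qquad
 y(s):=R+k_0\int_t^sp_i(r)^2\dd r.
\]
Hence $\dot y=k_0y^2(1+o(1))$ a.e.\ on $[t,t']$, and integration gives
\[
 k_0(t'-t)=(1+o(1))\Big(\frac1{p_i(t)}-\frac1{p_i(t')}\Big).
\]
The iterates of the map $t\mapsto t'$ increase to $\tau$, because $p_i$
at least doubles at each step. Summing along them yields
$k_0(\tau-t)=(1+o(1))/p_i(t)$.
\end{proof}

The tests also give complete answers for two further classes of reaction
terms.

\begin{corollary}\label{cor}
Assume Hypothesis~\ref{hp}, and call the system global if $\tau=\infty$
a.s.\ for every bounded initial datum.
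\begin{enumerate}
\item Let each $f_j$ be a polynomial of odd degree at least three with
negative leading coefficient. The system is global if and only if
$\liminf_{|r|\to\infty}g_i(r)/r>-\infty$ for every $i$.
\item Let all $f_j$ equal the same odd function $f$, and let
$\min_i\kappa_i<0$. The system is global if and only if the
Keller-Osserman condition fails.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $F_j$ has even degree at least four and positive
leading coefficient. The Keller-Osserman condition holds, and on each
half-line $g_i$ is a polynomial plus a bounded function. So, for each
sign, either $\pm g_i(\pm r)\ge-C(1+r)$ for $r\ge0$, or
$\pm g_i(\pm r)\le-r^2/C$ for large $r$. Apply Theorems~\ref{th:global}
and~\ref{th:explosion}.

In the second case $g_i(r)=\kappa_i\sgn(r)\sqrt{2F(r)^+}$. The function
$\tilde F(r)=F(r)+\eta r^2/2$ is nondecreasing on $[0,\infty)$ and
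dominates $F^+$. If $\int^\infty\tilde F^{-1/2}=\infty$, the
Keller-Osserman condition fails, and Theorem~\ref{th:global} applies with
$\omega=1+C\tilde F^{1/2}$. Otherwise $\tilde F(r)/r^2\to\infty$, so
$F\sim\tilde F$. The condition then holds, and every node with
$\kappa_i<0$ is explosive.
\end{proof}

\begin{remark}
Explosion does not require a linear instability. Take two nodes joined by
one edge, with $c=1$, $b_1=b_2=1$ and both weights equal to
$-\varepsilon$. An eigenvalue $\zeta$ of the linear part with
$\operatorname{Re}\zeta\ge0$ would satisfy
\[
 \zeta+1=\varepsilon\sqrt\zeta\tanh(\sqrt\zeta/2)\qquad\text{or}\qquad
 \zeta+1=\varepsilon\sqrt\zeta\coth(\sqrt\zeta/2).
\]
In that half-plane the right-hand sides are at most
$C\varepsilon(1+|\zeta|)^{1/2}$ in modulus, so for small $\varepsilon>0$
there is no such eigenvalue. With $f=0$ all solutions are global. With
the decreasing function $f(r)=-r^3$ and any non-deterministic L\'evy
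noise, all of them explode a.s. For $f(r)=-r\log^a(e+r^2)$ with $a\ge0$,
explosion occurs exactly when $a>2$.
\end{remark}

\begin{remark}
Neither the total weight nor the total weighted conductance at a node
decides the outcome. Join two nodes by three FitzHugh-Nagumo edges with
constant coefficients $c_j=1,4,9$ and weights $\mu_j=6,-8,3$ at both
ends. Then $\sum\mu_j=\sum\mu_jc_j=1$, but $\kappa_1=\kappa_2=-1$, so
solutions can explode. Reversing all three signs gives a global system.
\end{remark}

\begin{remark}
Beyond degree three, a balance of the leading terms is no longer
sufficient. Join two nodes by two edges with $c_j=1$, weights $1$ and
$-1$, and reaction terms $f_1(r)=-r^5$ and $f_2(r)=-r^5+ar^4$. Then
$\kappa_i=0$, while $g_i(r)=\sqrt3\,ar^2/5+O(1+|r|)$. By
Corollary~\ref{cor}, the system is global if and only if $a=0$.
\end{remark}

\end{document}
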